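# Private Sketches Might as Well Be Noisy Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a histogram $h\in[0..n]^d$ and a function $g$, the *frequency statistic* $\sum_\ell g(h[\ell])$ is a linear function of the profile of $h$. We determine how accurately each such statistic can be estimated from an updatable $\varepsilon$-differentially private sketch. For every $g$, $n$, $d$ and $\varepsilon\le1$, the optimal error is within an absolute constant factor of the value of an explicit semidefinite program over Toeplitz matrices. The same value is optimal among all pan-private streaming algorithms.

We also prove a structure theorem. Every updatable private sketch has a *spectrum*, which is a probability measure on $[0,\pi]$. Up to a constant factor, the sketch is matched on all frequency statistics at once by a noisy total and two noisy counters per item. The second counter is kept modulo a random period drawn according to the spectrum.

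## 1 Introduction

The *profile* of a histogram $h$ over a domain $\mathcal D$ of size $d$ records, for each $t$, the fraction $f[t]$ of items with count $t$. It is often used through a *frequency statistic*

$$G(h)\doteq\sum_{\ell\in\mathcal D}g(h[\ell])=d\sum_t g(t)f[t].$$

Examples are the number of distinct elements, the entries of the profile, frequency moments, capped sums and unnormalized entropy.

In distributed and streaming settings, $G(h)$ may have to be estimated from a sketch that is already private and can still absorb new data. We ask what the best such sketch is, and what error it achieves for a given $g$.

**Streaming algorithms.** Without privacy, the resource of interest is space, and there is a general theory. Braverman and Ostrovsky (2010) classified the monotone $g$ that can be approximated in small space. Li, Nguyen and Woodruff (2014) showed that turnstile algorithms can be replaced by linear sketches. Wang (2024) builds sketches by decomposing $g$ into harmonics, an idea that we also use.

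**Differentially private algorithms.** A trusted curator can release $G(h)$ with error $O(L/\varepsilon)$, where $L$ is the largest absolute increment of $g$ (Dwork et al., 2006). In the local model, the optimal error for linear statistics has been characterized by factorization norms (Edmonds, Nikolov and Ullman, 2020) and by moduli of continuity (Rohde and Steinberger, 2020). Neither model captures sketches. A sketch never sees the final count of an item, but it can mix items and correlate its noise across them.

**Differentially private sketches.** Dwork et al. (2010) introduced pan-privacy, which protects the state of a streaming algorithm. They estimated profiles from noisy counters modulo random primes. For distinct elements, they obtained error $O(\sqrt d/\varepsilon)$. Mir et al. (2011) proved a lower bound of $\Omega(\sqrt d)$, and Balcer et al. (2021) one of $\Omega(\sqrt{d/\varepsilon})$. The details of the model vary among these papers.

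Ghazi et al. (2022), Wu and Pagh (2024) and Hillebrand et al. (2026) post-process one particular sketch, the histogram with discrete Laplace noise. In our scaling, Wu and Pagh recover the entries of the profile with error $\tilde O(\sqrt d/\varepsilon^{3/2})$. They also define the class of *updatable* sketches. For this class they derive an $\Omega(\sqrt d)$ lower bound from two-party lower bounds (McGregor et al., 2010; Haitner et al., 2022), assuming that the reconstruction has low sensitivity. To our knowledge, the optimal error for general $g$ was not known for either updatable sketches or pan-private algorithms.

### 1.1 Our contributions

Throughout, $n,d\ge1$, $0<\varepsilon\le1$, and

$$r\doteq\lceil1/\varepsilon\rceil,\qquad k\doteq\min\{n,2r\},\qquad 0\le\delta\le\frac{\varepsilon^3}{2nd^{3/2}}.$$

Note that $k\le4/\varepsilon$. Constants hidden by $O$, $\Omega$, $\Theta$ and $\lesssim$ are absolute unless stated otherwise. We write $\mathrm{Err}(\mathcal A,g)$ for the least worst-case expected error with which $G(h)$ can be estimated from $\mathcal A$.

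A *spectrum* is a probability measure $\mu$ on $[0,\pi]$. It defines a $k\times k$ Toeplitz matrix and a possibly infinite norm on $\mathbb R^k$:

$$T_\mu[t,t']\doteq\int\cos(\omega(t-t'))\,d\mu(\omega),\qquad \|v\|_\mu\doteq\inf\{\sigma\ge0: vv^\top\preceq\sigma^2T_\mu\}.$$

For a function $\gamma$, let $\Delta_s\gamma\doteq(\gamma(s+t+1)-\gamma(s+t))_{0\le t<k}$ be its window of $k$ increments starting at $s$. Define

$$\Gamma_\mu(g)\doteq\inf_{\substack{\gamma:[0..n]\to\mathbb R\\ a\in\mathbb R}}\left\{\frac{|a|}{\varepsilon}+\frac{\sqrt d}{\varepsilon}\max_{0\le s\le n-k}\|\Delta_s\gamma-a\mathbf 1\|_\mu+d\,\|g-\gamma\|_\infty\right\}.\tag{1}$$

The three terms pay for a linear part, an oscillating part and a bias.

Let $\mathcal S_\mu$ be the sketch that stores a noisy total and, for each item, a noisy count, a frequency $\omega\sim\mu$, and a noisy count modulo $2\pi/\omega$ (Algorithm 1).

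**Theorem 1.1 (Structure).**

1. *For every spectrum $\mu$, the sketch $\mathcal S_\mu$ is updatable and $\varepsilon$-DP, and $\mathrm{Err}(\mathcal S_\mu,g)=O(\Gamma_\mu(g))$ for every $g$.*
2. *For every updatable $(\varepsilon,\delta)$-DP sketch $\mathcal A$, there is one spectrum $\mu$ such that $\mathrm{Err}(\mathcal A,g)=\Omega(\Gamma_\mu(g))$ for every $g$.*

So $\mathcal S_\mu$ matches $\mathcal A$ on all frequency statistics simultaneously. Hashing, further correlations in the noise, nonlinear updates and a small $\delta$ can improve the worst-case error by only a constant factor. Optimizing the spectrum gives the optimal error, even in the larger class of pan-private algorithms.

**Theorem 1.2 (Optimal error).** *For every $g$, the infimum of $\mathrm{Err}(\mathcal A,g)$ is $\Theta(\Gamma(g))$, where $\Gamma(g)\doteq\inf_\mu\Gamma_\mu(g)$. This holds whether $\mathcal A$ ranges over updatable $(\varepsilon,\delta)$-DP sketches or over $(\varepsilon,\delta)$-pan-private algorithms. Moreover, $\Gamma(g)$ is the value of a semidefinite program of size polynomial in $n$.*

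The program can often be solved by hand.

**Corollary 1.3.** *For $n\ge2$ and $d\ge\varepsilon^{-2}$, the optimal errors have the following orders.*

| $g(t)$ | Optimal error |
|---|---|
| $\mathbb 1[t=\tau]$ or $\mathbb 1[t\ge\tau]$ (if non-constant), or $t\bmod2$ | $\sqrt d/\varepsilon$ |
| $t^p$ with $0<p\ne1$ (constants depend on $p$) | $n^{\max\{p-1,0\}}\sqrt d/\varepsilon$ |
| $t\ln t$ | $\log n\cdot\sqrt d/\varepsilon$ |
| $\min\{t,\tau\}$ with $\tau\in[1..n-1]$ | $\log(1+\min\{\tau,n-\tau,1/\varepsilon\})\cdot\sqrt d/\varepsilon$ |
| the hardest $1$-Lipschitz $g$, if $d\ge k/\varepsilon^2$ | $\sqrt{dk}/\varepsilon$ |

In the first row and the last two rows, a trusted curator has error $O(1/\varepsilon)$. Sketches separate these three cases. The structure theorem also gives the cost of using one sketch for everything.

**Corollary 1.4.** *If $\mu$ is uniform, then $\mathcal S_\mu$ is within a factor $O(\sqrt k)$ of optimal for every $g$. If $n\ge2$ and $d\ge k/\varepsilon^2$, then every updatable $(\varepsilon,\delta)$-DP sketch is a factor $\Omega(\sqrt k)$ from optimal for some $g$.*

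### 1.2 Technical overview

A private counter modulo $2\pi/\omega$ estimates any function whose increments form a unit wave of frequency $\omega$, with standard deviation $O(1/\varepsilon)$. The norm $\|\cdot\|_\mu$ measures the cost of assembling a window of increments from a wave drawn from $\mu$. The ordinary counter locates the count to within about $1/\varepsilon$, and so selects the window.

For the lower bound, we view the insertion of an item as a Markov operator. Privacy says that this operator almost preserves the distribution of the state. Hence it is almost a contraction on $L^2$, and after rescaling it dilates to a unitary operator. The spectral measure of this unitary gives the spectrum.

We then draw the counts independently from a prior and insert the items one at a time. A martingale decomposition splits the squared error among the items, which yields a function $\gamma$ whose windows are close to one another in $\|\cdot\|_\mu$. The difference $d(\gamma-g)$ is the gradient of the bias as a function of the prior. Since the bias is bounded, this gradient is small somewhere along any given path. A minimax argument produces one $\gamma$ that meets all the requirements of (1).

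Arguing along the stream is familiar from pan-private lower bounds (Cheu and Ullman, 2021). Convex duality has long been used to analyze the estimation of linear functionals (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

## 2 Problem Description

Let $\mathcal D=\{1,\dots,d\}$. Histograms range over $[0..n]^d$, as in the lower bound of Wu and Pagh, so $n$ bounds each count. Two histograms are *neighboring* if their $\ell_1$ distance is $1$. We write $Q\approx_{\varepsilon,\delta}Q'$ if $Q(S)\le e^\varepsilon Q'(S)+\delta$ and $Q'(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$.

**Definition 2.1 (Updatable sketch; Wu and Pagh, 2024).** A sketch is a randomized map $\mathcal A:[0..n]^d\to\mathcal Y$. It is *$(\varepsilon,\delta)$-DP* if its laws on neighboring inputs satisfy $\approx_{\varepsilon,\delta}$, and *$\varepsilon$-DP* if this holds with $\delta=0$. It is *updatable* if there is a randomized map $\mathcal U:\mathcal Y\times[0..n]^d\to\mathcal Y$ such that $\mathcal U(\mathcal A(h),h')$ has the law of $\mathcal A(h+h')$ whenever $h+h'\in[0..n]^d$.

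For $g:[0..n]\to\mathbb R$, taking the infimum over randomized estimators $\mathcal R$, let

$$\mathrm{Err}(\mathcal A,g)\doteq\inf_{\mathcal R}\max_h\mathbb E\,|\mathcal R(\mathcal A(h))-G(h)|.$$

**Definition 2.2 (Pan-private algorithm).** A streaming algorithm reads a finite string over $\mathcal D\cup\{\bot\}$, where $\bot$ marks a step without an arrival. It changes its state by randomized rules that may depend on the time. It is *$(\varepsilon,\delta)$-pan-private* if, whenever one item in a string is replaced by $\bot$, the laws of the two resulting states satisfy $\approx_{\varepsilon,\delta}$.

Its error is defined as above, with a supremum over all strings whose histogram lies in $[0..n]^d$. Memory is unrestricted in both models.

As in Ghazi et al. (2022), Definition 2.2 protects the state at one point in time. Dwork et al. (2010) also require this state and the final output to be jointly private. Our lower bound remains valid under that requirement, and Appendix B shows that the upper bound meets it when $d\ge\varepsilon^{-4}$.

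## 3 Preliminaries

For $q\in\mathbb R^k$, let $\hat q(\omega)\doteq\sum_{t=0}^{k-1}q[t]e^{-i\omega t}$. Then $q^\top T_\mu q=\int|\hat q|^2d\mu$. The uniform spectrum has $T_\mu=I$.

**Fact 3.1 (Carathéodory–Toeplitz; see Grenander and Szegő, 1958).** Every real symmetric positive semidefinite Toeplitz matrix with unit diagonal equals $T_\mu$ for some spectrum $\mu$.

**Fact 3.2.** For every spectrum $\mu$ and every $v\in\mathbb R^k$:

1. $\|v\|_\infty\le\|v\|_\mu$. If $T_\mu\succeq\frac12T_{\mu'}$, then $\|v\|_\mu\le\sqrt2\|v\|_{\mu'}$.
2. $\|v\|_\mu^2=\sup_q\,(2\langle q,v\rangle-q^\top T_\mu q)$. Hence it is jointly convex in $(v,T_\mu)$, and it equals $v^\top T_\mu^{-1}v$ when $T_\mu$ is invertible.
3. $\|v\|_\mu\le\sigma$ if and only if $v[t]=\operatorname{Re}\int c(\omega)e^{i\omega t}d\mu$ for all $t$, for some $c$ with $\int|c|^2d\mu\le\sigma^2$.

Items 1 and 2 follow from the definition. In item 3, one direction is Cauchy–Schwarz. For the other, write $v=T_\mu q$ and take $c=\hat q$.

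Let $\mu_*$ be a spectrum with $T_{\mu_*}[t,t']=\rho_*^{|t-t'|}$, where $\rho_*=1-1/k$. This is the covariance matrix of a first-order autoregressive process. It is invertible, and

$$\|v\|_{\mu_*}^2=v[0]^2+\frac1{1-\rho_*^2}\sum_{t=0}^{k-2}(v[t+1]-\rho_*v[t])^2.$$

Since $1/(1-\rho_*^2)\le k$, we obtain the following.

**Fact 3.3.** We have $\|v\|_{\mu_*}\le2k\|v\|_\infty$. If $v[0]=0$ and $|v[t+1]-v[t]|\le\sigma/k$ for all $t$, then $\|v\|_{\mu_*}\le2\sigma$.

The discrete Laplace distribution $\mathrm{DLap}(e^{-\eta})$ gives $z\in\mathbb Z$ probability proportional to $e^{-\eta|z|}$.

**Fact 3.4 (Debiasing; Ghazi et al., 2022; Hillebrand et al., 2026, Theorem 1).** Let $Z\sim\mathrm{DLap}(e^{-\eta})$, let $\kappa:\mathbb Z\to\mathbb R$ be bounded, and set

$$\tilde\kappa(j)\doteq\kappa(j)-\frac{e^{-\eta}}{(1-e^{-\eta})^2}\big(\kappa(j+1)-2\kappa(j)+\kappa(j-1)\big).$$

Then $\mathbb E\,\tilde\kappa(j+Z)=\kappa(j)$ for all $j$.

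**Fact 3.5 (Unitary dilation; Sz.-Nagy, 1953).** If $C$ is a contraction on a Hilbert space $H$, there is a unitary $U$ on a Hilbert space containing $H$ such that $\langle C^ty,x\rangle=\langle U^ty,x\rangle$ for all $x,y\in H$ and integers $t\ge0$.

**Fact 3.6 (Minimax; Sion, 1958).** Consider finitely many continuous convex functions on a compact convex subset of a Euclidean space. If every convex combination of them is at most $M$ somewhere, then there is a point where all of them are at most $M$.

## 4 The Two-Counter Sketch

This section proves Theorem 1.1(1). Section 4.1 defines the sketch, Section 4.2 builds an estimator for one window, and Section 4.3 joins the windows. Section 4.4 compares the result with the discrete Laplace histogram.

### 4.1 Construction

**Algorithm 1 (Sketch $\mathcal S_\mu$).** Let $\eta\doteq\varepsilon/3$. Each step uses fresh randomness.

1. Store $N=\sum_\ell h[\ell]+Z_0$, where $Z_0\sim\mathrm{DLap}(e^{-\eta})$.
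2. For each $\ell$, store $X_\ell=h[\ell]+Z_\ell$, where $Z_\ell\sim\mathrm{DLap}(e^{-\eta})$.
3. For each $\ell$, draw and store $\omega_\ell\sim\mu$. Draw $W_\ell$ with density proportional to $e^{-\eta|w|}$ on $|w|\le\pi/\omega_\ell$. Store $Y_\ell=(h[\ell]+W_\ell)\bmod 2\pi/\omega_\ell$.

If $\omega_\ell=0$, the period is infinite and no reduction takes place.

The sketch is updated by addition, so it also supports deletions. Given $\omega_\ell$, the density of $Y_\ell$ at $y$ is proportional to $e^{-\eta\,\mathrm{dist}(y,h[\ell])}$, with distance measured on the circle. Changing $h[\ell]$ by one therefore changes the density of each of $N,X_\ell,Y_\ell$ by a factor of at most $e^\eta$. Hence $\mathcal S_\mu$ is $\varepsilon$-DP. As a streaming algorithm that ignores $\bot$, it is $(\varepsilon,0)$-pan-private.

### 4.2 Estimating Within a Window

Fix one item and drop the subscript $\ell$. Let $\rho\doteq\mathbb E[e^{i\omega W}\mid\omega]$, and define

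$$F(\omega,y)\doteq\frac{\rho^{-1}e^{i\omega y}-1}{e^{i\omega}-1},\qquad D_j(\omega)\doteq\frac{e^{i\omega j}-1}{e^{i\omega}-1},$$

with $F(0,y)\doteq y$ and $D_j(0)\doteq j$. For integers $j$ we have $|D_j|\le|j|$.

**Lemma 4.1.** *For every fixed $\omega\in[0,\pi]$ and integer $j$, the variable $F(\omega,j+W)$ has mean $D_j(\omega)$ and variance $O(1/\varepsilon^2)$.*

*Proof.* The mean is immediate, and so is the case $\omega=0$. Otherwise let $\lambda=\eta/\omega$. The variable $\omega W$ has density proportional to $e^{-\lambda|x|}$ on $[-\pi,\pi]$, and integration gives

$$\rho^{-1}=(1+\lambda^{-2})\tanh(\pi\lambda/2).$$

If $\lambda\ge1$, then $\rho^{-2}-1\le3/\lambda^2$. If $\lambda\le1$, then $\tanh x\le x$ gives $\rho^{-1}\le\pi/\lambda$. In both cases

$$\rho^{-2}-1\le\pi^2\omega^2/\eta^2.\tag{2}$$

The variance is $(\rho^{-2}-1)/|e^{i\omega}-1|^2$, and $|e^{i\omega}-1|\ge2\omega/\pi$. ∎

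Fix $(\gamma,a)$ in (1) with $\sigma\doteq\max_s\|\Delta_s\gamma-a\mathbf 1\|_\mu<\infty$. Let $\gamma_0(t)\doteq\gamma(t)-at$. By Fact 3.2, $\gamma_0$ is $\sigma$-Lipschitz. Also, for each $s\in[0..n-k]$ there is $c_s$ with $\int|c_s|^2d\mu\le\sigma^2$ and $\Delta_s\gamma_0[t]=\operatorname{Re}\int c_se^{i\omega t}d\mu$. Summing the increments gives

$$\gamma_0(s+j)=\gamma_0(s)+\operatorname{Re}\int c_sD_j\,d\mu\qquad(0\le j\le k).$$

Define

$$V_s\doteq\gamma_0(s)+\operatorname{Re}\big[c_s(\omega)F(\omega,Y-s)\big].$$

If the true count is $t$, then Lemma 4.1 gives

$$\mathbb EV_s=\gamma_0(t)\quad\text{when }0\le t-s\le k,\tag{3}$$

$$\big(\mathbb E(V_s-\gamma_0(t))^2\big)^{1/2}\lesssim\sigma\,(|t-s|+1/\varepsilon)\quad\text{for every }s\in[0..n-k].\tag{4}$$

### 4.3 Error Analysis

Let $\kappa$ be the probability mass function of the sum of two independent uniform variables on $[0..r-1]$. Let $\tilde\kappa$ be as in Fact 3.4. The second differences of $\kappa$ have $\ell_1$ norm $4/r^2$, and their coefficient in Fact 3.4 is at most $1/\eta^2\le9r^2$. Thus $\tilde\kappa$ sums to $1$, is supported on $[-1..2r-1]$, and has $\ell_1$ norm at most $37$.

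Write $\bar s$ for the point of $[0..n-k]$ nearest to $s$, and define

$$V\doteq\sum_{s\in\mathbb Z}\tilde\kappa(X-s)\,V_{\bar s}.$$

**Lemma 4.2.** *If the true count is $t\in[0..n]$, then $\mathbb EV=\gamma_0(t)$ and $\operatorname{Var}V\lesssim\sigma^2/\varepsilon^2$.*

*Proof.* Since $X$ is independent of $(\omega,Y)$, we have $\mathbb EV=\sum_s\kappa(t-s)\,\mathbb EV_{\bar s}$. We claim that $0\le t-\bar s\le k$ whenever $\kappa(t-s)\ne0$. If $k=n$, this holds because $\bar s=0$. Otherwise $k=2r$, so $0\le t-s\le k$, and clipping $s$ preserves these inequalities because $t\in[0..n]$. The mean now follows from (3).

For the variance, write

$$V-\gamma_0(t)=\sum_s\tilde\kappa(X-s)\big(V_{\bar s}-\gamma_0(t)\big).$$

Given $X=t+Z$, every nonzero term has $|t-\bar s|\le k+|t-s|\le|Z|+4r$. By (4) and Minkowski's inequality, the conditional $L^2$ norm is $O(\sigma(|Z|+1/\varepsilon))$. Finally, $\mathbb EZ^2\lesssim1/\varepsilon^2$. ∎

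*Proof of Theorem 1.1(1).* Output $\hat G\doteq aN+\sum_\ell V^{(\ell)}$, where $V^{(\ell)}$ is the estimator $V$ for item $\ell$. The summands are independent. So $\hat G$ has mean $\sum_\ell\gamma(h[\ell])$ and standard deviation $O((|a|+\sqrt d\,\sigma)/\varepsilon)$. Its bias is at most $d\|g-\gamma\|_\infty$. Now take the infimum over $(\gamma,a)$. ∎

### 4.4 Comparison with Previous Approach

The debiasing approach uses only the counters $X_\ell$ and applies Fact 3.4 directly to $g$. This multiplies the second differences of $g$ by about $\varepsilon^{-2}$. The resulting standard deviation is $\Theta(\sqrt d/\varepsilon^2)$ for the number of odd counts. It is $\Theta(\sqrt d/\varepsilon^{3/2})$ for a profile entry or a capped sum when all counts equal $\tau$. By Corollary 1.3, these rates are suboptimal by a polynomial factor in $1/\varepsilon$.

We apply Fact 3.4 only to a kernel that is smooth at scale $1/\varepsilon$, where it costs a constant factor. Finer information comes from the periodic counters. These resemble the counters modulo random primes of Dwork et al. (2010), but here the periods are real and their distribution is optimized.

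## 5 Lower Bound

We prove Theorem 1.1(2) and the lower bound of Theorem 1.2 together. For a probability measure $Q$, a Markov kernel $P$ and a bounded measurable function $\varphi$, we use the usual notation $QP$, $P\varphi$ and $Q\varphi=\int\varphi\,dQ$.

### 5.1 The Spectrum of an Update

**Lemma 5.1.** *Suppose that $QP\approx_{3\varepsilon,3\delta}\bar Q$ for some probability measure $\bar Q\le e^{\varepsilon^2}Q$. Then there is a spectrum $\mu$ with $T_\mu\succeq\frac12T_{\mu_*}$ and the following property. For every bounded measurable real $\varphi$, the vector $v[t]\doteq QP^{t+1}\varphi-QP^t\varphi$, $0\le t<k$, satisfies*

$$\|v\|_\mu\lesssim\varepsilon\|\varphi\|_{L^2(Q)}+k^2\delta\sup|\varphi|.$$

*Proof.* **Removing $\delta$.** Let $p$ and $\bar p$ be densities of $QP$ and $\bar Q$ with respect to a common measure. Clip $p$ to $[e^{-3\varepsilon}\bar p,e^{3\varepsilon}\bar p]$. This changes it by at most $6\delta$ in $L^1$. Restore the total mass to $1$ by moving the clipped function part of the way toward its pointwise minimum or maximum with $\bar p$. We obtain a probability measure $Q'$ with $e^{-3\varepsilon}\bar Q\le Q'\le e^{3\varepsilon}\bar Q$, at total variation distance $O(\delta)$ from $QP$.

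Maximal coupling gives a kernel $M$ with $QPM=Q'$ that moves a sample of $QP$ with probability $O(\delta)$. Set $P'\doteq PM$, so that $QP'\le e^{4\varepsilon}Q$. For $t\le k$,

$$QP'^{\,t}-QP^t=\sum_{j<t}QP'^{\,j}P(M-I)P^{t-1-j}.$$

Since $QP'^{\,j}\le e^{4\varepsilon k}Q\le e^{16}Q$, each term has total variation $O(\delta)$. Define $v'$ like $v$, with $P'$ in place of $P$. Then $\|v-v'\|_\infty\lesssim k\delta\sup|\varphi|$, and Fact 3.3 gives

$$\|v-v'\|_{\mu_*}\lesssim k^2\delta\sup|\varphi|.\tag{5}$$

**A contraction.** Let $\psi=dQ'/dQ$ and $\bar\psi=d\bar Q/dQ$. The function $\bar\psi$ has mean $1$ and lies in $[0,e^{\varepsilon^2}]$, so $\|\bar\psi-1\|_{L^2(Q)}^2\le e^{\varepsilon^2}-1$. Also $|\psi-\bar\psi|\le(e^{3\varepsilon}-1)\bar\psi$. Hence $x\doteq\psi-1$ satisfies $\|x\|_{L^2(Q)}\lesssim\varepsilon$.

By Jensen's inequality,

$$\|P'\varphi\|_{L^2(Q)}^2\le QP'|\varphi|^2\le e^{4\varepsilon}\|\varphi\|_{L^2(Q)}^2.$$

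So $C\doteq e^{-2\varepsilon}P'$ is a contraction on the complex space $L^2(Q)$, and

$$v'[t]=(Q'-Q)P'^{\,t}\varphi=e^{2\varepsilon t}\langle C^t\varphi,x\rangle.$$

If $x=0$, take $\mu=\mu_*$. Otherwise let $U$ be the unitary of Fact 3.5, and let $\nu$ be its spectral measure at the unit vector $x/\|x\|$. Note that $\nu$ does not depend on $\varphi$. For complex $z_0,\dots,z_{k-1}$, Cauchy–Schwarz and the spectral theorem give

$$\Big|\sum_tz_t\langle C^t\varphi,x\rangle\Big|^2\le\|\varphi\|^2\,\Big\|\Big(\sum_tz_tU^t\Big)^*x\Big\|^2=\|\varphi\|^2\|x\|^2\int\Big|\sum_tz_te^{i\omega t}\Big|^2d\nu(\omega).\tag{6}$$

**Absorbing the growth.** Let $\theta$ be a Cauchy variable with $\mathbb Ee^{i\theta j}=e^{-2\varepsilon|j|}$. For $t\le k$ we have $e^{2\varepsilon t}=e^{2\varepsilon k}\,\mathbb Ee^{i\theta(t-k)}$. Given $q\in\mathbb R^k$, apply (6) with $z_t=q[t]e^{i\theta(t-k)}$, and use Jensen's inequality:

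$$\langle q,v'\rangle^2\le e^{16}\|\varphi\|^2\|x\|^2\;\mathbb E|\hat q(\omega+\theta)|^2,$$

where $\omega\sim\nu$ is independent of $\theta$. Let $\mu'$ be the law of the distance from $\omega+\theta$ to $2\pi\mathbb Z$. As $|\hat q|$ is even and $2\pi$-periodic, the expectation equals $q^\top T_{\mu'}q$. Thus $\|v'\|_{\mu'}\lesssim\varepsilon\|\varphi\|_{L^2(Q)}$. By (5) and Fact 3.2(1), the spectrum $\mu=(\mu'+\mu_*)/2$ proves the lemma. ∎

### 5.2 From Many Items to One

Let $\mathcal A$ be an updatable sketch or a pan-private algorithm with parameters $(\varepsilon,\delta)$. Fix $g$ and an estimator with worst-case expected error at most $E$, where $E>0$. We may assume that $g(0)=0$ and that the estimate lies between $\min G$ and $\max G$.

**Bounding the range.** Let $L$ be the largest absolute increment of $g$. Take neighboring inputs on which $G$ differs by $L$. The two laws of the estimate overlap in mass at least $e^{-\varepsilon}(1-\delta)\ge1/(2e)$, so $2E\ge L/(2e)$. Consequently, $G$ and the estimate are bounded by $dnL=O(dnE)$. Every function $\varphi$ used below therefore has $\sup|\varphi|\lesssim dnE$. Our assumption on $\delta$ then gives

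$$k^2\delta\sup|\varphi|\lesssim\varepsilon E/\sqrt d.\tag{7}$$

**Bounding the second moment.** Run three independent copies of $\mathcal A$ on the same input, and let $\Phi$ be the median of their estimates. Together, the copies have privacy parameters $(3\varepsilon,3\delta)$. Let $\xi\doteq\Phi-G(h)$, and let $\xi_1$ be the error of one copy. On every input,

$$\Pr[|\xi|>y]\le3\Pr[|\xi_1|>y]^2\le\frac{3E}y\Pr[|\xi_1|>y].$$

Integrating against $2y\,dy$ gives $\mathbb E\xi^2\le6E^2$.

**The experiment.** The *state* consists of the three copies and, in the streaming case, the time. Let $Q_0$ be its initial law, and let $P_\ell$ be the kernel that inserts item $\ell$ once. For a sketch, let $B$ be the identity kernel. For a streaming algorithm, let $P_\bot$ be the kernel that reads $\bot$, and let

$$B\doteq(1-e^{-\varepsilon^2})\sum_{j\ge0}e^{-\varepsilon^2j}P_\bot^j,\qquad\text{so that}\qquad BP_\bot\le e^{\varepsilon^2}B.$$

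Given a distribution $\alpha$ on $[0..n]$, draw $h[1],\dots,h[d]$ independently from $\alpha$. Starting from $Q_0$, apply

$$B\,P_1^{h[1]}\;B\,P_2^{h[2]}\cdots B\,P_d^{h[d]},$$

and compute $\Phi$. Call $P_\ell^{h[\ell]}$ *block $\ell$*. Let $S_\ell$ be the state just before this block, and let $Q_\ell$ be its law.

The pair $(Q_\ell,P_\ell)$ satisfies the hypothesis of Lemma 5.1, because $\approx$ is preserved by mixtures. For a sketch, take $\bar Q=Q_\ell$. For a streaming algorithm, take $\bar Q=Q_\ell P_\bot$. The same holds if the other counts are fixed.

Let $\phi_\ell(S)$ be the expectation of $\Phi-\sum_{j>\ell}g(h[j])$ when the part of the experiment after block $\ell$ is started from state $S$. This is defined for every state. Set

$$\gamma_\ell(t)\doteq Q_\ell P_\ell^t\phi_\ell-(\ell-1)\,\mathbb E_\alpha g,\qquad\gamma^\alpha\doteq\frac1d\sum_{\ell=1}^d\gamma_\ell\qquad(0\le t\le n+k).$$

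For $t\le n$, the value $\gamma_\ell(t)-g(t)$ is the mean of $\xi$ when $h[\ell]$ is set to $t$. We assume nothing about accuracy for $t>n$.

The bias $m(\alpha)\doteq\sum_h\big(\prod_\ell\alpha(h[\ell])\big)\mathbb E[\xi\mid h]$ is a polynomial in $\alpha$. At every distribution $\alpha$,

$$|m(\alpha)|\le\sqrt6E,\qquad\frac{\partial m}{\partial\alpha(t)}=d\,\big(\gamma^\alpha(t)-g(t)\big).\tag{8}$$

**Lemma 5.2.** *For every $\alpha$ there is a spectrum $\mu^\alpha$ with $T_{\mu^\alpha}\succeq\frac12T_{\mu_*}$ such that*

$$|\gamma^\alpha(1)-\gamma^\alpha(0)|\lesssim\varepsilon E,\tag{9}$$

$$\sum_{s,s'=0}^n\alpha(s)\alpha(s')\,\|\Delta_s\gamma^\alpha-\Delta_{s'}\gamma^\alpha\|_{\mu^\alpha}^2\lesssim\frac{\varepsilon^2E^2}d.\tag{10}$$

*If $\mathcal A$ is an updatable sketch, then $\mu^\alpha$ can be chosen independently of $\alpha$, $g$ and the estimator.*

*Proof.* **Inequality (9).** Fix all counts except $h[\ell]$, and let $Q$ be the resulting law of $S_\ell$. Let $\varphi(S)$ be the expectation of $\Phi-\sum_{j\ne\ell}g(h[j])$ when the experiment is continued from $S$ after block $\ell$. Accuracy at $h[\ell]=0$ and Jensen's inequality give $\|\varphi\|_{L^2(Q)}^2\le6E^2$. Lemma 5.1, Fact 3.2(1) and (7) give $|QP_\ell\varphi-Q\varphi|\lesssim\varepsilon E$. Averaging over the other counts and over $\ell$ proves (9).

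**Inequality (10).** Let $\mathcal F_\ell$ be generated by $h[1],\dots,h[\ell-1]$ and all states up to $S_\ell$. Then

$$\mathbb E[\xi\mid\mathcal F_\ell,h[\ell]]=(P_\ell^{h[\ell]}\phi_\ell)(S_\ell)-g(h[\ell])-\sum_{j<\ell}g(h[j]).$$

The variables $\mathbb E[\xi\mid\mathcal F_\ell,h[\ell]]-\mathbb E[\xi\mid\mathcal F_\ell]$ are distinct increments of one martingale. So their second moments sum to at most $6E^2$. Define

$$\varphi_{\ell,s,s'}\doteq\big(P_\ell^s\phi_\ell-g(s)\big)-\big(P_\ell^{s'}\phi_\ell-g(s')\big).$$

The count $h[\ell]$ is independent of $\mathcal F_\ell$, and a variance is half the expected squared difference of two independent copies. Therefore

$$\sum_\ell\sum_{s,s'}\alpha(s)\alpha(s')\,\|\varphi_{\ell,s,s'}\|_{L^2(Q_\ell)}^2\le12E^2.\tag{11}$$

Apply Lemma 5.1 to $(Q_\ell,P_\ell)$, and call the resulting spectrum $\mu_\ell$. For $\varphi=\varphi_{\ell,s,s'}$, the vector $v$ of that lemma is exactly $\Delta_s\gamma_\ell-\Delta_{s'}\gamma_\ell$. Using (7),

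$$\|\Delta_s\gamma_\ell-\Delta_{s'}\gamma_\ell\|_{\mu_\ell}^2\lesssim\varepsilon^2\|\varphi_{\ell,s,s'}\|_{L^2(Q_\ell)}^2+\varepsilon^2E^2/d.\tag{12}$$

Let $\mu^\alpha\doteq\frac1d\sum_\ell\mu_\ell$. Then (10) follows from (11), (12) and joint convexity (Fact 3.2(2)).

**Updatable sketches.** Instead, let $\mu_\ell$ be the spectrum that Lemma 5.1 gives for $(Q_0,P_\ell)$. It depends only on the sketch and its update rule. We check that (12) still holds.

Let $K$ be the kernel that draws $h[1],\dots,h[\ell-1]$ and inserts them, so $Q_\ell=Q_0K$. For $t\le k\le n$, updatability gives

$$Q_\ell P_\ell^t=Q_0P_\ell^tK,$$

since both sides are the law of the sketches of $(h[1],\dots,h[\ell-1],t,0,\dots,0)$. Hence the vector $v$ for $(Q_\ell,P_\ell,\varphi)$ equals the vector $v$ for $(Q_0,P_\ell,K\varphi)$. Jensen's inequality gives $\|K\varphi\|_{L^2(Q_0)}\le\|\varphi\|_{L^2(Q_\ell)}$, and $\sup|K\varphi|\le\sup|\varphi|$. This proves (12). ∎

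### 5.3 Removing the Prior

**Lemma 5.3.** *There is a spectrum $\mu$ with $\Gamma_\mu(g)\lesssim E$. For an updatable sketch, it can be taken to be the fixed spectrum of Lemma 5.2.*

*Proof.* Let $\mathcal K$ be the closed convex hull of the pairs $(\gamma^\alpha,T_{\mu^\alpha})$, over all distributions $\alpha$. It is bounded and finite-dimensional, hence compact. By Fact 3.1, each of its elements has the form $(\gamma,T_\mu)$. Each satisfies (9) and $T_\mu\succeq\frac12T_{\mu_*}\succ0$.

Write $b=\gamma-g$ on $[0..n]$. For $(s,t,t')\in[0..n]^3$, define

$$J_{s,t,t'}(\gamma,T_\mu)\doteq\frac d{\varepsilon^2E}\|\Delta_s\gamma-\Delta_0\gamma\|_\mu^2+d\,\big(b(t)-b(t')\big).$$

These functions are continuous and convex on $\mathcal K$.

Take any distribution on triples, with marginals $\nu_1,\nu_2,\nu_3$. Let $\nu_0$ be the point mass at $0$, and consider the path

$$\alpha_\lambda\doteq\tfrac13\big(\nu_0+\nu_1+\lambda\nu_2+(1-\lambda)\nu_3\big),\qquad\lambda\in[0,1].$$

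By (8) and the mean value theorem, some $\lambda$ satisfies

$$\frac d3\sum_t\big(\nu_2(t)-\nu_3(t)\big)\big(\gamma^{\alpha_\lambda}(t)-g(t)\big)=m(\alpha_1)-m(\alpha_0)\le2\sqrt6E.$$

At the corresponding point of $\mathcal K$, the second term of $J$ therefore has expectation at most $6\sqrt6E$. The first term has expectation $O(E)$ by (10), since $\alpha_\lambda(0)\ge\frac13$ and $\alpha_\lambda\ge\frac13\nu_1$.

By Fact 3.6, one point $(\gamma,T_\mu)\in\mathcal K$ has $J_{s,t,t'}\lesssim E$ for all triples. Taking $t=t'$ gives

$$\sigma\doteq\max_{0\le s\le n}\|\Delta_s\gamma-\Delta_0\gamma\|_\mu\lesssim\varepsilon E/\sqrt d.$$

Taking $s=0$ gives $\max b-\min b\lesssim E/d$. After adding a constant to $\gamma$, we have $|g-\gamma|\lesssim E/d$ on $[0..n]$.

It remains to choose the slope $a$. Let $u(t)\doteq\gamma(t+1)-\gamma(t)$. By Fact 3.2(1), $|u(s+t)-u(t)|\le\sigma$ for $s\le n$ and $t<k$. Set

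$$w\doteq\frac1k\sum_{s=0}^{k-1}\Delta_s\gamma,\qquad a\doteq w[0].$$

Then $|a|\le|u(0)|+\sigma\lesssim\varepsilon E$ by (9). Since $k\le n$,

$$|w[t+1]-w[t]|=\frac{|u(t+k)-u(t)|}k\le\frac\sigma k.$$

Facts 3.2(1) and 3.3 give $\|w-a\mathbf 1\|_\mu\le2\sqrt2\sigma$. Also, $\|\Delta_s\gamma-w\|_\mu\le2\sigma$ by the triangle inequality. Hence $\|\Delta_s\gamma-a\mathbf 1\|_\mu\le5\sigma$ for all $s$, and all three terms of (1) are $O(E)$.

For an updatable sketch, all points of $\mathcal K$ have the same matrix $T_\mu$, which proves the last claim. ∎

*Proof of Theorems 1.1(2) and 1.2.* Let $E$ decrease to $\mathrm{Err}(\mathcal A,g)$ in Lemma 5.3. This proves Theorem 1.1(2) and both lower bounds in Theorem 1.2. The upper bounds follow from Theorem 1.1(1), since $\mathcal S_\mu$ belongs to both classes.

Finally, substitute $A=\sigma T_\mu$ in (1). By Fact 3.1 and Schur complements, $\Gamma(g)$ is the value of the semidefinite program

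$$\min\ \frac{|a|}\varepsilon+\frac{\sqrt d\,\sigma}\varepsilon+d\|g-\gamma\|_\infty\quad\text{s.t.}\quad\begin{pmatrix}A&\Delta_s\gamma-a\mathbf 1\\(\Delta_s\gamma-a\mathbf 1)^\top&\sigma\end{pmatrix}\succeq0\quad(0\le s\le n-k).$$

The variables are $a$, $\sigma$, $\gamma$ and a symmetric Toeplitz matrix $A$ with diagonal $\sigma$. ∎

We end with two comments on scope. First, the pan-private lower bound uses only insertions, but it needs accuracy on strings with arbitrarily many $\bot$ symbols. For pan-private algorithms, we do not show that one spectrum serves all statistics.

Second, our results concern worst-case error over $[0..n]^d$ for linear functions of the profile. Analogous characterizations for sparse histograms, nonlinear functions of the profile and large $\varepsilon$ are not established here.

## A Proofs for Section 1.1

We use three classical facts (see Katznelson, 2004).

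- A convex, eventually zero sequence $x_0,x_1,\ldots\ge0$ has the form $x_t=x_0\int\cos(\omega t)\,d\mu$ for some spectrum $\mu$.
- The partial sums of $\sum_{j\ge0}\sin((2j+1)y)/(2j+1)$ are uniformly bounded.
- If $m$ is a power of two, the Rudin–Shapiro sequence $x\in\{\pm1\}^m$ satisfies $|\hat x|\le\sqrt{2m}$.

Let $L$ be the largest absolute increment of $g$, and let $R$ be its largest increment minus its smallest. For $q\in\mathbb R^k$, extended by zeros, let $\|q\|_{\rm bv}\doteq\sum_t|q[t]-q[t-1]|$.

**Lemma A.1.** *If the entries of $q\ne0$ sum to zero and $0\le s\le n-k$, then*

$$\Gamma_\mu(g)\ge|\langle q,\Delta_sg\rangle|\cdot\min\left\{\frac{\sqrt d}{\varepsilon\|\hat q\|_{L^2(\mu)}},\ \frac d{\|q\|_{\rm bv}}\right\}.\tag{13}$$

*If $d\ge\varepsilon^{-2}$, then also*

$$\Gamma(g)\ge(L+\sqrt d\,R)/(6\varepsilon).\tag{14}$$

*Proof.* Take $(\gamma,a)$ in (1). Let $\sigma$ be the maximum in the second term, and let $\beta=\|g-\gamma\|_\infty$. Since $\langle q,\mathbf 1\rangle=0$, summation by parts gives

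$$|\langle q,\Delta_sg\rangle|\le\sigma\|\hat q\|_{L^2(\mu)}+\beta\|q\|_{\rm bv}.$$

This implies (13). Every increment of $g$ is within $\sigma+2\beta$ of $a$, so $L+\sqrt dR\le|a|+3\sqrt d(\sigma+2\beta)$. Since $\sqrt d/\varepsilon\le d$, this implies (14). ∎

*Proof of Corollary 1.3.* All upper bounds use $\gamma=g$.

**Indicators and parity.** The lower bounds follow from (14). For indicators, take $a=0$ and the uniform spectrum, so that every window has norm at most $\sqrt2$. For parity, take $a=0$ and the point mass at $\pi$, so that every window has norm $1$.

**Moments and entropy.** The increments are monotone, and they form a convex or concave sequence. Subtract the increment $a$ at the flatter end. After a reflection and a change of sign if necessary, the sequence is convex and decreases from $R$ to $0$. Extending it by zeros, the first fact gives

$$g(t+1)-g(t)-a=\pm R\int\cos(\omega(t-t_0))\,d\mu$$

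for some $t_0\in\{0,n-1\}$. By Fact 3.2(3), with $c_s=\pm Re^{i\omega(s-t_0)}$, we have $\|\Delta_sg-a\mathbf 1\|_\mu\le R$. Thus $\Gamma(g)\le(L+\sqrt dR)/\varepsilon$, matching (14). Both $L$ and $R$ have order $n^{\max\{p-1,0\}}$ for $t^p$, and order $\log n$ for $t\ln t$.

**Capped sums.** Let $m=\min\{\tau,n-\tau,k\}$. For a suitable $a\in\{0,1\}$, each vector $v=\Delta_sg-a\mathbf 1$ is, up to sign, the indicator of an interval of length at most $m$. Hence $|\hat v(\omega)|\le H(\omega)\doteq\min\{m,\pi/\omega\}$. Let $\mu$ have density proportional to $H$. By Parseval's identity,

$$|\langle q,v\rangle|\le\frac1\pi\int_0^\pi|\hat q|H\,d\omega=(1+\ln m)\int|\hat q|\,d\mu.$$

So $\|v\|_\mu\le1+\ln m$, which proves the upper bound.

For the lower bound, let $m'=\min\{\tau,n-\tau,r\}$. The positions $\tau-m',\dots,\tau+m'-1$ lie in one window $\Delta_sg$. For $0\le j<m'$, let $q$ have weight $1/(2j+1)$ at position $\tau-1-j$ and the opposite weight at position $\tau+j$. Then $\|q\|_{\rm bv}=4$, the second fact gives $|\hat q|=O(1)$, and $\langle q,\Delta_sg\rangle\ge\frac12\ln(1+m')$. Now apply (13).

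**Lipschitz functions.** The uniform spectrum gives $\Gamma(g)\le\sqrt{dk}/\varepsilon$. Conversely, take a Rudin–Shapiro sequence $x$ of length $m\in(k/4,k/2]$. Let $q=(x,-x,0,\dots,0)$, and choose a $1$-Lipschitz $g$ with $\Delta_0g=q$. Then $\langle q,\Delta_0g\rangle=2m$, $|\hat q|\le2\sqrt{2m}$ and $\|q\|_{\rm bv}\le4m$. By (13), $\Gamma(g)=\Omega(\min\{\sqrt{dk}/\varepsilon,d\})$. ∎

*Proof of Corollary 1.4.* For every spectrum $\mu$, we have $\|v\|_2\le\sqrt k\|v\|_\infty\le\sqrt k\|v\|_\mu$. This proves the first claim.

For the second, let $\mu$ be the spectrum of the given sketch. Let $z_j[t]=e^{2\pi ijt/k}$ and $q_j=\operatorname{Re}z_j$. Then

$$\sum_{j=1}^{k-1}q_j^\top T_\mu q_j\le\sum_{j=0}^{k-1}z_j^*T_\mu z_j=k\operatorname{tr}T_\mu=k^2.$$

So some $j\in[1..k-1]$ has $\|\hat q_j\|_{L^2(\mu)}^2\le2k$. This $q_j$ sums to zero, and it satisfies $\|q_j\|_2^2\ge k/2$ and $\|q_j\|_{\rm bv}\le2k$.

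Let $g$ have increments $\cos(2\pi jt/k)$. By (13), $\Gamma_\mu(g)=\Omega(\sqrt{dk}/\varepsilon)$. On the other hand, the point mass at $2\pi\min\{j,k-j\}/k$ gives $\Gamma(g)\le\sqrt d/\varepsilon$. ∎

## B Protecting the State and the Output Together

**Proposition B.1.** *Let $d\ge\varepsilon^{-4}$. For every $g$, there is a streaming algorithm with expected error $O(\Gamma(g))$ whose state at any one time and final output are jointly $\varepsilon$-DP.*

*Proof.* Take a near-optimal $(\mu,\gamma,a)$, and average $\mu$ with the uniform spectrum. This increases $\sigma$ by a factor of at most $\sqrt2$ and ensures $T_\mu\succeq I/2$. The functions $c_s=\hat q$ of Fact 3.2(3) then satisfy $|c_s|\le\sqrt k\|q\|_2\le\sqrt{2k}\,\sigma$.

Write the estimator of Section 4.3 as $V(X,\omega,Y)$, and define

$$\Lambda\doteq|a|+\max_\ell\sup_{j\in\mathbb Z}\big|V(X_\ell+j+1,\omega_\ell,Y_\ell+j+1)-V(X_\ell+j,\omega_\ell,Y_\ell+j)\big|.$$

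This function of the state is unchanged by insertions, and it bounds the effect of one insertion on $\hat G$. Output $\hat G$ plus Laplace noise of scale $\Lambda/\varepsilon$.

If two neighboring strings differ before the observed state, the output is a post-processing of that private state. If they differ after it, the observed states have the same law. Conditioned on the observed state, the output is then an instance of the Laplace mechanism. This proves joint privacy.

To bound $\Lambda$, write $V=\sum_m\tilde\kappa(m)V_{\overline{X-m}}$. Consider one term when both counters increase by one, starting from any common shift.

- If the clipped index stays at some $s$, then $V_s$ changes by at most $|c_s|/\rho$. By (2), this is $O(\sqrt k\sigma/\varepsilon)$.
- Otherwise no clipping occurs, and the index moves from $s$ to $s+1$. The change is at most $\sigma+|c_{s+1}-c_s|\,|F(\omega,W-Z+m)|$. By (2), $|F(\omega,y)|\lesssim1/\varepsilon+|y|$.

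Since $|m|\le2r$ and $\|\tilde\kappa\|_1\le37$, we obtain

$$\Lambda\lesssim|a|+\sqrt k\,\sigma\max_\ell\big(1/\varepsilon+|W_\ell|+|Z_\ell|\big).$$

The noise variables have exponential tails at scale $O(1/\varepsilon)$. Using $k\le4/\varepsilon$ and $d\ge\varepsilon^{-4}$,

$$\mathbb E\Lambda\lesssim|a|+\sigma\varepsilon^{-3/2}\log(2d)\lesssim|a|+\sigma\sqrt d.$$

The added expected error $\mathbb E\Lambda/\varepsilon$ is therefore $O(\Gamma(g))$. ∎
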